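# Long and Short Forward–Backward Steps: Sharp Rates for Monotone Lipschitz Inclusions and Strong Convergence for Split Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study solvable inclusions $0\in Ax+Bx$, with $A$ maximal monotone and $B$ monotone and $L$-Lipschitz, when only forward–backward maps can be evaluated and the step size may change at every evaluation. We show that a long step followed by a short one replaces Tseng's correction. This gives a strongly convergent algorithm whose best iterate has residual $O(LD/n)$, where $D$ is the initial distance to the solution set. For deterministic methods in an infinite-dimensional Hilbert space with steps in $[r,\bar r]$, the optimal worst-case residual has order $(L+1/\bar r)Dn^{-\alpha}$, where $\alpha=1-\frac2\pi\arctan(rL)$. The constants depend only on $rL$ and are absolute for $rL\le1$. For split inclusions of the same type with multiple output sets, vanishing short steps give a strongly convergent parallel shrinking projection algorithm. If the steps are bounded away from zero, no deterministic method has a dimension-free rate for the split problem.

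**Keywords:** Forward–backward splitting, variable step sizes, strong convergence, oracle complexity, split monotone variational inclusion problem.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

A split problem asks for a point that solves one problem while its linear images solve others. The prototype is the split feasibility problem of Censor and Elfving [7], whose convex constraints Moudafi [16] replaced by monotone inclusions. Let $\mathbb H=\mathbb H_0,\mathbb H_1,\dots,\mathbb H_M$ be real Hilbert spaces, and let $T_j:\mathbb H\to\mathbb H_j$ be bounded linear operators with $T_0=Id$. The split monotone variational inclusion problem with multiple output sets is to find

$$x\in\Gamma:=\bigcap_{j=0}^M T_j^{-1}\big((A_j+B_j)^{-1}(0)\big),\tag{1}$$

where $A_j$ is maximal monotone and $B_j$ is single-valued on $\mathbb H_j$. For $M=0$ this is the inclusion

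$$0\in Ax+Bx.\tag{2}$$

Arfat [2] recently proposed an algorithm for (1) that combines inertia, Tikhonov regularization and parallel selection with the shrinking projection method of [20]. Two of its features prompt the present paper. First, it sees each inclusion only through the forward–backward maps

$$U_\rho:=J_\rho^A(Id-\rho B),\qquad J_\rho^A=(Id+\rho A)^{-1}.$$

Second, its steps $\rho$ change during the run, and the only condition stated for them is a positive lower bound on the output steps [2, condition (C4)]. The argument of [2] uses cocoercivity of $B$ through [2, Lemma 2.5], which excludes the skew operators of saddle point problems. We therefore ask:

*If $B$ is only monotone and Lipschitz, what is gained by varying the step, and what is lost by bounding it below?*

The standard methods for such $B$ use more than the maps $U_\rho$. The methods of Korpelevich [10], Tseng [21], and Malitsky and Tam [14] evaluate $B$ separately from the resolvent. With this access, anchored methods reach the optimal residual order $1/n$; see Yoon and Ryu [23] for $A=0$ and Cai, Oikonomou and Zheng [4] in general. For an anchored iteration without a correction step, Cai and Zheng [5] recently proved the last-iterate rate $n^{-1/2}$; see also [9]. For $B=0$ and a fixed step, the exact complexity was found by Park and Ryu [18].

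To make the question precise, let $\mathcal R\subset(0,\infty)$. A *forward–backward method with steps in $\mathcal R$* is a deterministic rule that chooses $(x_k,\rho_k)\in\mathbb H\times\mathcal R$ as an arbitrary function of the previous answers, receives $U_{\rho_k}x_k$, and finally outputs a point $y$. This covers inertial, anchored and hybrid projection schemes built on the maps $U_\rho$, with any adaptive choice of steps. We measure the output by

$$\operatorname{res}(y):=\operatorname{dist}(0,Ay+By).$$

Let $\mathcal E_n(\mathcal R)$ be the infimum of the residuals that such methods can guarantee with $n$ evaluations. The guarantee must hold whenever $B$ is monotone and $L$-Lipschitz and (2) has a solution within distance $D$ of the starting point.

Our main result (Corollary 4.5) states that, for infinite-dimensional $\mathbb H$, $n\ge2$ and $\mathcal R=[r,\bar r]\cap(0,\infty)$,

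$$\frac{(L+1/\bar r)D}{124\,(n+1)^{\alpha}}\le\mathcal E_n(\mathcal R)\le C(1+rL)^{12}\,\frac{(L+1/\bar r)D}{n^{\alpha}},\qquad \alpha:=1-\frac2\pi\arctan(rL).\tag{3}$$

Here $C$ is absolute, and $r=0$ and $\bar r=\infty$ are allowed. Thus the shortest admissible step determines the exponent. When $rL\le1$, the longest step determines the constant up to an absolute factor. The order $1/n$ is attainable exactly when arbitrarily short steps are allowed. For the split problem, a lower bound on the steps rules out every dimension-free rate (Example 4.6), while vanishing short steps give strong convergence (Theorem 3.2).

The upper bounds rest on pairing a long step with a short one. The lower bound rests on a single nonlinear problem that is hard for all admissible steps at once. Section 2 collects the tools, Section 3 analyzes the algorithms, and Section 4 proves the lower bounds.

## 2. Preliminaries

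Throughout, $A$ is maximal monotone and $B:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz, with $L>0$. We use the following standard facts; see [3].

- The sum of a maximal monotone operator and an everywhere defined continuous monotone operator is maximal monotone.
- The set $(A+B)^{-1}(0)=\operatorname{Fix}U_\rho$ is closed and convex.
- A variational inequality with a Lipschitz, strongly monotone operator has a unique solution on every nonempty closed convex set.

We write $S_\rho:=(Id-U_\rho)/\rho$.

**Lemma 2.1** ([22], [11]). *Let $T:\mathbb H\to\mathbb H$ be nonexpansive with $\operatorname{Fix}T\neq\emptyset$, and let $z_{n+1}=\frac1{n+1}z_1+\frac n{n+1}Tz_n$. Then $z_n\to P_{\operatorname{Fix}T}z_1$ and $\|z_n-Tz_n\|\le2\operatorname{dist}(z_1,\operatorname{Fix}T)/n$.*

**Lemma 2.2.** *For $\rho>0$ and $x,x'\in\mathbb H$ we have $S_\rho x-Bx\in A(U_\rho x)$ and*

$$\langle S_\rho x-S_\rho x',(x+\rho Bx)-(x'+\rho Bx')\rangle\ge\rho\|S_\rho x-S_\rho x'\|^2.$$

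*Proof.* The inclusion is the definition of the resolvent. Let $\Delta$ denote differences between $x$ and $x'$. Monotonicity of $A$ gives

$$0\le\langle\Delta S_\rho-\Delta B,\Delta x-\rho\Delta S_\rho\rangle=\langle\Delta S_\rho,\Delta x+\rho\Delta B\rangle-\rho\|\Delta S_\rho\|^2-\langle\Delta B,\Delta x\rangle,$$

and $\langle\Delta B,\Delta x\rangle\ge0$. ∎

For $0<r\le t$, define the *long–short step* $(y,s)=\mathrm{LS}_{t,r}(x)$ by

$$\hat x=\frac rt\,x+\Big(1-\frac rt\Big)U_tx,\qquad y=U_r\hat x,\qquad s=\frac{\hat x-y}{r}.$$

It costs two evaluations. If $B=0$, the resolvent identity gives $y=U_tx$. In general, the pair has the reach of the long step and the accuracy of the short one.

**Lemma 2.3.** *Let $(y,s)=\mathrm{LS}_{t,r}(x)$. Then:*

1. *$\|s-S_tx\|\le(t-r)L\|S_tx\|$;*
2. *there is $f\in Ay+By$ with $\|f-s\|\le rL\|s\|$;*
3. *if $tL\le\frac15$, then $\|S_tx\|\le\frac54\|s\|$ and $y=x-ts+e$ with $\|e\|\le\frac t4\|s\|$.*

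*Proof.* Put $s^0=S_tx$. Then $\hat x=x-(t-r)s^0=U_tx+rs^0$, so $y-U_tx=r(s^0-s)$. By Lemma 2.2, $s-B\hat x\in Ay$ and $s^0-Bx\in A(U_tx)$. Monotonicity gives

$$\|s-s^0\|^2\le\langle Bx-B\hat x,s^0-s\rangle,$$

which proves part 1. For part 2, take $f=s-B\hat x+By$. For part 3, part 1 gives $\|s^0\|\le\frac54\|s\|$ and $\|s-s^0\|\le\frac14\|s\|$, while $e=(t-r)(s-s^0)$. ∎

Part 3 is a relative error condition of the kind introduced by Solodov and Svaiter [19]. Tseng's method obtains an element of $Ay+By$ by evaluating $B$. Here part 2 supplies one up to the relative error $rL$.

To treat steps that are bounded below, fix $r>0$, let $\alpha\in(0,1)$ be as in (3), and put

$$\kappa:=1+rL,\qquad G:=Id+rB.$$

The map $G$ is a $1$-strongly monotone, $\kappa$-Lipschitz bijection. Define the fractional difference weights (see [12]) by

$$(1-z)^\alpha=1-\sum_{j\ge1}w_jz^j,\qquad(1-z)^{\alpha-1}=\sum_{j\ge0}\tau_jz^j.$$

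Then $w_j>0$, $\sum_jw_j=1$, and $\tau_i=1-\sum_{j\le i}w_j=\prod_{j=1}^i(1-\alpha/j)$. From $1-x\le e^{-x}$ we get

$$\tau_N\le N^{-\alpha},\qquad\sum_{i=0}^{N-1}\tau_i=N\prod_{j=2}^N\Big(1-\frac\alpha j\Big)\le2N^{1-\alpha}.\tag{4}$$

On $\ell_2(\mathbb Z;\mathbb H)$, let $(\partial e)_i=e_i-\sum_{j\ge1}w_je_{i-j}$. The next lemma is a nonlinear counterpart of Matignon's stability sector [15]. Its proof uses the sector condition familiar from non-symmetric Dirichlet forms [13].

**Lemma 2.4.** *For every $p\in\mathbb H$ and every finitely supported sequence $(e_i)_{i\in\mathbb Z}$ in $\mathbb H$,*

$$\sum_i\langle(\partial e)_i,G(p+e_i)-Gp\rangle\ge0.$$

*Proof.* Put $b_i=r(B(p+e_i)-Bp)$. Let $\partial_s$ and $\partial_a$ be the symmetric and skew parts of $\partial$. Then

$$\langle\partial_se,b\rangle=\tfrac12\sum_{j\ge1}w_j\sum_i\langle e_i-e_{i-j},b_i-b_{i-j}\rangle,$$

and the same formula holds for any pair of sequences. Hence $\langle\partial_se,b\rangle\ge0$ and $\langle\partial_sb,b\rangle\le r^2L^2\langle\partial_se,e\rangle$.

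The Fourier multiplier $\psi(z)=(1-z)^\alpha$, $|z|=1$, of $\partial$ satisfies

$$|\operatorname{Im}\psi|\le\tan(\pi\alpha/2)\operatorname{Re}\psi=\operatorname{Re}\psi/(rL).$$

By the Parseval identity and the Cauchy–Schwarz inequality,

$$|\langle\partial_ae,b\rangle|\le\frac1{rL}\langle\partial_se,e\rangle^{1/2}\langle\partial_sb,b\rangle^{1/2}\le\langle\partial_se,e\rangle.$$

Therefore $\langle\partial e,e+b\rangle=\langle\partial_se,e\rangle+\langle\partial_se,b\rangle+\langle\partial_ae,b\rangle\ge0$. ∎

## 3. Convergence Analysis

In this section $\Gamma\ne\emptyset$ is the solution set of the problem at hand, $x_1$ is the starting point, and $D=\operatorname{dist}(x_1,\Gamma)$. We begin with problem (2).

---

**Algorithm 1** Anchored long–short algorithm

**Initialization:** Choose $x_1\in\mathbb H$, a long step $t$ and short steps $(r_n)$.

**Recursive steps:** For $n\ge1$, compute

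$$(y_n,s_n)=\mathrm{LS}_{t,r_n}(x_n),\qquad x_{n+1}=\frac1{n+1}x_1+\frac n{n+1}(x_n-ts_n).$$

---

**Theorem 3.1.** *Assume that $0<t\le1/(5L)$ and $0<r_n\le t/(2\sqrt n)$. Then $(x_n)$ and $(y_n)$ converge strongly to $P_\Gamma x_1$. If $k(n)$ minimizes $\|s_k\|$ over $k\le n$, then*

$$\operatorname{res}(y_{k(n)})\le\frac{16D}{tn}.$$

*Proof.* We compare the algorithm with the exact Halpern iteration, following the merging path idea of [24]. Let $(z_n)$ be as in Lemma 2.1, with $T=J_t^{A+B}$ and $z_1=x_1$. Put $g_n=z_n-Tz_n\in t(A+B)(Tz_n)$, so that $\|g_n\|\le2D/n$.

**Step 1.** A one-step inequality.

Fix $n$, and put $d=x_n-z_n$, $\delta=ts_n-g_n$ and $\varepsilon=r_nL\le1/(10\sqrt n)$. Take $e$ and $f$ from Lemma 2.3, and let $e'=t(f-s_n)$. Monotonicity of $A+B$ at $y_n$ and $Tz_n$ says that $\langle\delta+e',d-\delta+e\rangle\ge0$. Hence

$$\begin{aligned}\|d-\delta\|^2&=\|d\|^2-\|\delta\|^2-2\langle\delta,d-\delta\rangle\\&\le\|d\|^2-\|\delta-e\|^2+\|e\|^2+2\langle e',d-\delta+e\rangle.\end{aligned}$$

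Since $\frac34t\|s_n\|\le\|\delta-e\|+\|g_n\|$, we have $\|\delta-e\|^2\ge\frac9{32}t^2\|s_n\|^2-\|g_n\|^2$.

Set $X_n=n\|x_n-z_n\|$ and $Y_n=nt\|s_n\|$, and note that $X_{n+1}=n\|d-\delta\|$. Multiplying by $n^2$ gives

$$X_{n+1}^2\le X_n^2+4D^2-\tfrac7{32}Y_n^2+\tfrac\varepsilon2Y_n^2+2\varepsilon Y_nX_{n+1}.$$

Here $\varepsilon/2\le\frac1{20}$ and $2\varepsilon Y_nX_{n+1}\le\frac1{25}Y_n^2+\frac{X_{n+1}^2}{2(n+1)}$. Therefore

$$\Big(1-\frac1{2(n+1)}\Big)X_{n+1}^2+\frac18Y_n^2\le X_n^2+4D^2.\tag{5}$$

**Step 2.** Convergence and rate.

Since $X_1=0$, induction in (5) gives $X_n^2\le8nD^2$. Thus $x_n-z_n\to0$, and $x_n\to P_\Gamma x_1$ by Lemma 2.1. Summing (5) gives

$$\sum_{k=1}^nk^2t^2\|s_k\|^2\le64nD^2.$$

In particular $s_n\to0$, so $y_n-x_n\to0$. Also $t\|s_{k(n)}\|\le\sqrt{192}\,D/n$. Finally, $\operatorname{res}(y_k)\le1.1\|s_k\|$ by Lemma 2.3. ∎

We turn to problem (1), with every $B_j$ monotone and $L$-Lipschitz. Let $\mathrm{LS}^j$ and $S_t^j$ refer to the pair $(A_j,B_j)$, and put $\Theta=\max_j\|T_j\|$. Because $s$ only approximates an element of $Ay+By$, the cuts need a slack that depends on the distance to a solution. An extra variable $\lambda$ removes the need to know this distance.

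---

**Algorithm 2** Parallel inertial long–short shrinking projection algorithm

**Initialization:** Choose $x_0,x_1\in\mathbb H$, and let $C_1=\{(z,\lambda)\in\mathbb H\times\mathbb R:\|z-x_1\|\le\lambda\}$.

**Step 1.** Put $p_n=x_n+\Psi_n(x_n-x_{n-1})$ and compute $(y_n^j,s_n^j)=\mathrm{LS}^j_{t,r_n}(T_jp_n)$ for $j=0,\dots,M$. Choose $j_n$ maximizing $\|s_n^j\|$, and put $(y_n,s_n)=(y_n^{j_n},s_n^{j_n})$.

**Step 2.** Compute

$$\begin{aligned}&C_{n+1}=\big\{(z,\lambda)\in C_n:\langle s_n,T_{j_n}z-y_n\rangle\le r_nL\|s_n\|\big(\Theta\lambda+\|T_{j_n}x_1-y_n\|\big)\big\},\\&(x_{n+1},\lambda_{n+1})=P_{C_{n+1}}(x_1,0).\end{aligned}$$

---

**Theorem 3.2.** *Assume that $0<r_n\le t\le1/(5L)$, that $r_n\to0$, and that $(\Psi_n)$ is bounded. Then $x_n\to P_\Gamma x_1$ strongly.*

*Proof.* **Step 1.** The algorithm is well defined.

Let $z\in\Gamma$ and $\lambda\ge\|z-x_1\|$. The vector $f$ of Lemma 2.3 satisfies $\langle f,T_{j_n}z-y_n\rangle\le0$ by monotonicity. Hence

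$$\langle s_n,T_{j_n}z-y_n\rangle\le r_nL\|s_n\|\,\|T_{j_n}z-y_n\|,$$

so $(z,\lambda)$ satisfies every cut. The sets $C_n$ are therefore closed, convex, and contain $(P_\Gamma x_1,D)$.

**Step 2.** The iterates converge.

Write $c_n=(x_n,\lambda_n)$, with $c_1=(x_1,0)$. Then $\|c_n-c_1\|^2\le2D^2$, and for $m\ge n$,

$$\|c_m-c_n\|^2\le\|c_m-c_1\|^2-\|c_n-c_1\|^2.$$

Thus $(c_n)$ converges to some $(x,\lambda)\in C_1$, and $p_n\to x$. Moreover $2\|x-x_1\|^2\le\|x-x_1\|^2+\lambda^2\le2D^2$.

**Step 3.** The limit is $P_\Gamma x_1$.

Lemma 2.3 gives $\langle s_n,T_{j_n}p_n-y_n\rangle\ge\frac34t\|s_n\|^2$ and $\|T_{j_n}p_n-y_n\|\le\frac54t\|s_n\|$. Since $c_{n+1}\in C_{n+1}$,

$$\tfrac34t\|s_n\|\le\Theta\|x_{n+1}-p_n\|+r_nL\big(\Theta\lambda_{n+1}+\Theta\|x_1-p_n\|+\tfrac54t\|s_n\|\big).$$

Hence $s_n\to0$. For each $j$ we obtain $\|S^j_tT_jp_n\|\le\frac54\|s_n\|\to0$, so $S_t^jT_jx=0$ by continuity. Thus $x\in\Gamma$, and $\|x-x_1\|\le D$ forces $x=P_\Gamma x_1$. ∎

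We return to (2) and keep both steps fixed. The error $rL$ in Lemma 2.3 then does not vanish, and we compensate for it by a long memory. The outer loop below is the recursive regularization of Allen-Zhu [1], which Chen and Luo [8] adapted to minimax problems. The numerical constants are not optimized.

---

**Algorithm 3** Regularized long–short algorithm with two fixed steps

**Initialization:** Choose an integer $m\ge0$. Put $u_0=a_0=x_1$, $h=1/(144\kappa)$ and $\Lambda=2^{32}\kappa^8$, and set

$$\gamma_k=2^{k-m-14}\kappa^{-4},\qquad N_k=\big\lceil(2^{m-k}\Lambda)^{1/\alpha}\big\rceil.$$

For $k=0,\dots,m-1$, perform the following steps.

**Step 1.** Put $v_0=u_k$. For $i=0,\dots,N_k-1$, compute $(y_i,s_i)=\mathrm{LS}_{t,r}(v_i)$ and

$$v_{i+1}=\sum_{j=1}^iw_jv_{i+1-j}+\tau_iv_0-h\phi_i,\qquad\phi_i:=ts_i+\gamma_k(v_i-a_k).$$

**Step 2.** Put $u_{k+1}=(v_1+\dots+v_{N_k})/N_k$ and $a_{k+1}=(a_k+u_{k+1})/2$.

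**Output:** the point $y$, where $(y,s)=\mathrm{LS}_{t,r}(u_m)$.

---

**Theorem 3.3.** *Assume that $0<r\le t\le r+1/(2\kappa L)$. For every $n\ge2$ there is $m$, depending only on $n$ and $rL$, such that Algorithm 3 uses at most $n$ evaluations and*

$$\operatorname{res}(y)\le2^{44}\kappa^{11}\frac{D}{t\,n^\alpha}.$$

*Proof.* Replacing $(A,B,L,r,t)$ by $(tA,tB,tL,r/t,1)$, we may assume that $t=1$.

**Step 1.** For all $x,p\in\mathbb H$, with $(y,s)=\mathrm{LS}_{1,r}(x)$ and $s^*=S_rp$,

$$\langle s-s^*,Gx-Gp\rangle\ge\tfrac1{18}\|s-s^*\|^2-2\kappa^2\|s^*\|^2.\tag{6}$$

Put $s^0=S_1x$. Then $x-\hat x=(1-r)s^0$, and $\|s-s^0\|\le\|s^0\|/(2\kappa)$ by Lemma 2.3. Hence

$$\begin{aligned}\langle s-s^*,Gx-G\hat x\rangle&\ge(1-r)\big(\tfrac12\|s^0\|^2-\kappa\|s^0\|\|s^*\|\big)\\&\ge(1-r)\big(\tfrac14\|s^0\|^2-\kappa^2\|s^*\|^2\big).\end{aligned}$$

Lemma 2.2 gives $\langle s-s^*,G\hat x-Gp\rangle\ge r\|s-s^*\|^2$. Adding these inequalities and using $\|s-s^*\|^2\le\frac92\|s^0\|^2+2\|s^*\|^2$ proves (6). By the Cauchy–Schwarz inequality, (6) implies

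$$\|s\|\le18\kappa\|x-p\|+7\kappa\|S_rp\|.\tag{7}$$

**Step 2.** The regularized zeros.

Put $F_k=S_r+\gamma_k(Id-a_k)$. By Lemma 2.2, $F_k\circ G^{-1}$ is Lipschitz and strongly monotone, so $F_k$ has a unique zero $p_k$.

Let $F$ be $S_r$ or one of the $F_k$. Suppose that $Fp=0$ and $Fp'+\gamma(p'-a)=0$ with $\gamma>0$. Monotonicity of $F\circ G^{-1}$ gives $\langle a-p',Gp'-Gp\rangle\ge0$. Thus $\|p'-p\|^2\le\langle a-p,Gp'-Gp\rangle$, and

$$\|p'-p\|\le\kappa\|a-p\|,\qquad\|p'-a\|\le2\kappa\|a-p\|.\tag{8}$$

**Step 3.** Each inner loop satisfies

$$\|u_{k+1}-p_k\|\le\frac{\|u_k-p_k\|}{7\kappa}+\frac{4\kappa}{\sqrt{\gamma_k}}\|S_rp_k\|.\tag{9}$$

Drop the index $k$ and write $s^*=S_rp$. Let $e_i=v_i-p$ for $0\le i\le N$, let $e_i=e_0$ for $-N<i<0$, and let $e_i=0$ otherwise. Put

$$g_i=G(p+e_i)-Gp,\qquad\nu^2=\frac1N\sum_{i=1}^N\|e_i\|^2.$$

The recursion gives

$$(\partial e)_i=\begin{cases}\tau_{i+N-1}e_0,&-N<i\le0,\\ \tau_{i+N-1}e_0-h\phi_{i-1},&1\le i\le N.\end{cases}$$

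Lemma 2.4 and (4) therefore yield

$$h\sum_{i=0}^{N-1}\langle\phi_i,g_{i+1}\rangle\le\kappa N^{1-\alpha}\big(2\|e_0\|^2+\|e_0\|\nu\big).\tag{10}$$

We now bound the left side from below. Since $\phi_i=(s_i-s^*)+\gamma e_i$ and $\gamma\le1$, inequality (6) gives

$$\langle\phi_i,g_i\rangle\ge\tfrac1{36}\|\phi_i\|^2+\tfrac\gamma2\|e_i\|^2-2\kappa^2\|s^*\|^2.$$

The increments $d_i=v_{i+1}-v_i$ satisfy $\sum_{j=0}^i\tau_jd_{i-j}=-h\phi_i$. The inverse of this convolution has generating function $(1-z)^{1-\alpha}$, whose coefficients have absolute sum $2$. Hence $\sum_{i<N}\|d_i\|^2\le4h^2\sum_{i<N}\|\phi_i\|^2$. Using $\|g_{i+1}-g_i\|\le\kappa\|d_i\|$ and then $\|e_{i+1}\|^2\le2\|e_i\|^2+2\|d_i\|^2$, we obtain

$$\begin{aligned}\sum_{i=0}^{N-1}\langle\phi_i,g_{i+1}\rangle&\ge\sum_{i=0}^{N-1}\Big(\tfrac1{72}\|\phi_i\|^2+\tfrac\gamma2\|e_i\|^2\Big)-2\kappa^2N\|s^*\|^2\\&\ge N\Big(\tfrac\gamma4\nu^2-2\kappa^2\|s^*\|^2\Big).\end{aligned}$$

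Together with (10), this gives

$$\nu^2\le\frac{8\kappa^2}\gamma\|s^*\|^2+\varepsilon\big(2\|e_0\|^2+\|e_0\|\nu\big),\qquad\varepsilon:=\frac{576\kappa^2}{\gamma N^\alpha}\le\frac1{245\kappa^2}.$$

Since $\varepsilon\|e_0\|\nu\le\frac12\nu^2+\frac\varepsilon2\|e_0\|^2$, we get $\nu^2\le16\kappa^2\|s^*\|^2/\gamma+5\varepsilon\|e_0\|^2$. Now (9) follows from $\|u_{k+1}-p\|\le\nu$.

**Step 4.** The outer loop.

Put $V_k=\|S_rp_k\|+\gamma_k\|u_k-p_k\|$. By (8) with $F=S_r$ and $p=P_\Gamma x_1$,

$$V_0=2\gamma_0\|x_1-p_0\|\le4\kappa\gamma_0D.$$

Next, $F_{k+1}=F_k+\gamma_k(Id-u_{k+1})$, so

$$S_rp_{k+1}-S_rp_k=-\gamma_k(p_{k+1}-p_k)-\gamma_k(p_{k+1}-u_{k+1}).$$

By (8) and (9),

$$V_{k+1}\le\|S_rp_k\|+7\kappa\gamma_k\|u_{k+1}-p_k\|\le\big(1+28\kappa^2\sqrt{\gamma_k}\big)V_k.$$

Since $28\kappa^2\sum_{k<m}\sqrt{\gamma_k}<\ln2$, we have $V_m\le2V_0$. Lemma 2.3 and (7) now give

$$\operatorname{res}(y)\le\kappa\|s\|\le18\kappa^2V_m/\gamma_m\le144\kappa^32^{-m}D.$$

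The number of evaluations is $2+2\sum_{k<m}N_k\le10(2^m\Lambda)^{1/\alpha}$. Take the largest $m\ge1$ for which this bound is at most $n$, or $m=0$ if there is none. In both cases $2^{-m}\le20\Lambda n^{-\alpha}$, and the theorem follows. ∎

## 4. Performance Evaluation in the Worst Case

We now show that the orders in Theorems 3.1 and 3.3 cannot be improved. Fix $0\le r\le\bar r\le\infty$ such that $\mathcal R=[r,\bar r]\cap(0,\infty)$ is nonempty, and put

$$\beta=\frac1\pi\arctan(rL)=\frac{1-\alpha}2,\qquad c=\max\Big\{\frac1{\bar r},\frac L{30}\Big\}.$$

In the following example, each evaluation can extend the support of an iterate by only one unit, whatever admissible step is used.

**Example 4.1.** In $L^2(\mathbb R)$, let $P$ be the cone of nonnegative functions, and let $E_k$ be the subspace of functions vanishing on $(k,\infty)$. The Hilbert transform

$$\mathcal Hv(b)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{v(s)}{b-s}\,ds$$

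is a skew isometry. Fix an integer $N\ge1$. For $j=1,\dots,N$, put

$$g_j(s)=(s-j+1)_+^\beta-(s-j)_+^\beta,$$

read as the indicator of $(j-1,j]$ when $\beta=0$. Then $0\le g_j\le1$, the function $g_j$ vanishes on $(-\infty,j-1]$, and $g_j\in L^2$ because $\beta<\frac12$. Define recursively

$$\omega_j(y)=\Big(1-\langle g_j,y\rangle-2\sum_{i<j}\omega_i(y)\Big)_+.$$

With $N_P$ the normal cone of $P$, set

$$Fy=-c\sum_{j=1}^N\omega_j(y)g_j,\qquad B=-L\mathcal H,\qquad A=F-B+N_P.$$

The numbers

$$\eta_j=\omega_j+2\sum_{i<j}\omega_i+\langle g_j,y\rangle-1\tag{11}$$

satisfy $\eta_j\ge0$ and $\eta_j\omega_j=0$. Taking differences between two points gives

$$0\ge\sum_j\Delta\omega_j\Delta\eta_j=\Big(\sum_j\Delta\omega_j\Big)^2-\frac1c\langle\Delta F,\Delta y\rangle.$$

Thus $F$ is monotone. It is also Lipschitz, and $B$ is skew, so $A$ is maximal monotone.

Put $K_\rho=\rho^{-1}Id+L\mathcal H$. Then $y=U_\rho x$ if and only if

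$$y\ge0,\qquad\mu:=K_\rho(y-x)+Fy\ge0,\qquad\mu y=0\quad\text{almost everywhere}.\tag{12}$$

Fix $\rho\in\mathcal R$. Write $K=K_\rho$ and $\theta=\frac1\pi\arctan(\rho L)$, so that $0<\theta<\frac12$ and $\theta\ge\beta$. For $f\in L^2$ and $b>k$, define

$$\Pi_kf(b)=\frac{\sin\pi\theta}\pi\int_{-\infty}^k\Big(\frac{b-k}{k-s}\Big)^\theta\frac{f(s)}{b-s}\,ds.$$

The kernel is positive and square integrable in $s$. Part 1 of the next lemma comes from Carleman's classical method for singular integral equations [6].

**Lemma 4.2.**

1. *If $v\in E_k$, then $\Pi_kKv=Kv$ on $(k,\infty)$.*
2. *If $j\le k$, then $\Pi_kg_j\ge g_j$ on $(k,\infty)$.*
3. *If $q\in P$ vanishes outside $(k,k+1)$, then $\int_k^{k+1}(Kq-\Pi_kKq)\,q\ge c\,(\int q)^2$.*

*Proof.* We translate so that $k=0$.

1. For fixed $b>0$, both sides are continuous in $v\in E_0$, so we may take $v\in C_c^\infty(-\infty,0)$. The function

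$$W(\zeta)=\frac{\zeta^{-\theta}}\pi\int\frac{v(s)}{\zeta-s}\,ds$$

is holomorphic off $(-\infty,0]$ and real on $(0,\infty)$. It is $O(|\zeta|^{-\theta})$ at $0$ and $O(|\zeta|^{-1-\theta})$ at infinity. For $s<0$, the Plemelj formula gives $W(s+i0)=|s|^{-\theta}e^{-i\pi\theta}(\mathcal Hv(s)-iv(s))$. Since $\tan\pi\theta=\rho L$,

$$-\operatorname{Im}W(s+i0)=|s|^{-\theta}\,\frac{\sin\pi\theta}L\,Kv(s).$$

Cauchy's formula on the slit plane gives

$$W(b)=-\frac1\pi\int_{-\infty}^0\frac{\operatorname{Im}W(s+i0)}{b-s}\,ds.$$

The claim follows because $Kv(b)=Lb^\theta W(b)$.

2. The case $\beta=0$ is trivial. If $\beta>0$, then $g_j$ is an average of the functions $\beta(s+a)_+^{\beta-1}$ over an interval of values $a>0$. The substitution $u=(s+a)/|s|$ gives

$$\int_{-a}^0\frac{(s+a)^{\theta-1}|s|^{-\theta}}{b-s}\,ds=\int_0^\infty\frac{u^{\theta-1}\,du}{a+b+bu}=\frac\pi{\sin\pi\theta}\,(a+b)^{\theta-1}b^{-\theta}.$$

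Thus the kernel of $\Pi_0$ reproduces $(s+a)_+^{\theta-1}$. Since $\beta\le\theta$, for $-a<s<0$ we have

$$(s+a)^{\beta-1}\ge(b+a)^{\beta-\theta}(s+a)^{\theta-1}.$$

Integrating against the kernel and averaging over $a$ proves the claim.

3. We have $\langle Kq,q\rangle=\|q\|^2/\rho\ge(\int q)^2/\rho$. For $s<0$, the number

$$-Kq(s)=\frac L\pi\int_0^1\frac{q(u)}{u-s}\,du$$

is nonnegative, and it is at least $\frac L{2\pi}\int q$ if $s>-1$. For $0<b<1$, the kernel of $\Pi_0$ has mass at least $\frac{\sin\pi\theta}\pi\ln2$ on $(-b,0)$. The integral in question is therefore at least

$$\Big(\frac1\rho+\frac{L\ln2}{2\pi^2}\sin\pi\theta\Big)\Big(\int q\Big)^2.$$

The first term in the coefficient is at least $1/\bar r$, and it is at least $L/30$ if $\rho L\le30$. If $\rho L>30$, then $\sin\pi\theta>0.99$ and the second term exceeds $L/30$. ∎

**Lemma 4.3.** *In Example 4.1, $U_\rho(E_{m-1})\subset E_m$ for all $1\le m\le N$ and all $\rho\in\mathcal R$.*

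*Proof.* Let $x\in E_{m-1}$. Let $y$ solve the variational inequality on $P\cap E_m$ for the Lipschitz, strongly monotone map $y\mapsto K(y-x)+Fy$. Put $v=y-x\in E_m$, $\omega_j=\omega_j(y)$ and $\mu=Kv+Fy$. On $(-\infty,m)$ we then have

$$\mu\ge0,\qquad\mu y=0,\qquad Kv=\mu+c\sum_{j\le m}\omega_jg_j.\tag{13}$$

By (12), it suffices to show that $\mu\ge0$ on $(m,\infty)$.

**Step 1.** We have $\omega_j=0$ for $j>m$.

Let $q=y\mathbf 1_{(m-1,m)}$, so that $v-q\in E_{m-1}$. By (13) and parts 1 and 2 of Lemma 4.2, on $(m-1,m)$,

$$Kq-\Pi_{m-1}Kq=Kv-\Pi_{m-1}Kv\le\mu+c\,\omega_mg_m\le\mu+c\,\omega_m.$$

Multiply by $q$ and integrate. Since $\mu q=0$, part 3 of Lemma 4.2 gives $\int q\le\omega_m$. Hence $\langle g_m,y\rangle\le\omega_m$, and $\eta_m\ge0$ in (11) yields $2\sum_{i\le m}\omega_i\ge1$. For $j>m$ we have $\langle g_j,y\rangle=0$, so $\omega_j=0$.

**Step 2.** The sign of $\mu$.

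Apply parts 1 and 2 of Lemma 4.2 with $k=m$. By (13) and Step 1, on $(m,\infty)$,

$$Kv=\Pi_mKv\ge c\sum_{j\le m}\omega_j\Pi_mg_j\ge c\sum_{j\le m}\omega_jg_j=-Fy.\qquad∎$$

**Theorem 4.4.** *If $\mathbb H$ is infinite-dimensional, then $\mathcal E_n(\mathcal R)\ge\dfrac{cD}{4(n+1)^\alpha}$ for every $n\ge1$.*

*Proof.* We may assume that the starting point is $0$. Use Example 4.1 with $N=n+1$.

**Step 1.** The residual on $E_n$.

Let $p=N^{-\beta}\mathbf 1_{(0,2N)}$, so that $\|p\|^2=2N^\alpha$. For $j\le N$,

$$\langle g_j,p\rangle=N^{-\beta}\int_{j-1}^j(2N-s)^\beta\,ds\ge1.$$

Thus $Fp=0$, and $p$ solves (2).

Let $y\in E_n$ and $f\in Ay+By$. Then $-f\ge c\sum_j\omega_j(y)g_j$ pointwise. Since $\langle g_N,y\rangle=0$, the inequality $\eta_N\ge0$ gives $\sum_j\omega_j(y)\ge\frac12$. Hence $\langle-f,p\rangle\ge c/2$, and

$$\operatorname{res}(y)\ge\frac c{2\|p\|}=\frac{c\|p\|}{4N^\alpha}.$$

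Replacing $A$ by $\lambda A(\cdot/\lambda)$ multiplies the solution and the residuals by $\lambda$ and preserves Lemma 4.3. We may therefore assume that $\|p\|=D$.

**Step 2.** Arbitrary methods.

We use the resisting oracle technique of [17]. For a linear isometry $V:L^2(\mathbb R)\to\mathbb H$, the pair $(VAV^*,VBV^*)$ is admissible and has the solution $Vp$. Its residual at $x$ equals the residual of $(A,B)$ at $V^*x$, and its forward–backward map is

$$x\mapsto x+V(U_\rho V^*x-V^*x).$$

We build $V$ during the run. Choose mutually orthogonal infinite-dimensional closed subspaces $Z_0,\dots,Z_{n+1}$ of $\mathbb H$, and let $V$ map $E_0$ isometrically into $Z_0$. On receiving the query $(x_k,\rho_k)$:

- put $\xi_k=(V|_{E_{k-1}})^*x_k\in E_{k-1}$;
- let $V$ map $E_k\ominus E_{k-1}$ isometrically into $Z_k\cap\{x_1,\dots,x_k\}^\perp$;
- answer $x_k+V(U_{\rho_k}\xi_k-\xi_k)$, which is defined by Lemma 4.3.

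After the output $y$ is announced, let $V$ map $E_n^\perp$ isometrically into $Z_{n+1}\cap\{x_1,\dots,x_n,y\}^\perp$. For the completed isometry, $V^*x_k=\xi_k$, so all answers were correct. Also $V^*y\in E_n$, and Step 1 applies. ∎

**Corollary 4.5.** *Let $\mathbb H$ be infinite-dimensional and $n\ge2$.*

1. *The estimate (3) holds.*
2. *For an arbitrary nonempty $\mathcal R\subset(0,\infty)$, we have $\mathcal E_n(\mathcal R)=O(1/n)$ if and only if $\inf\mathcal R=0$.*
3. *Two step sizes, chosen in terms of $n$ and $L$, give $\mathcal E_n\le240LD/n$. Every single step size $r$ gives*

$$\mathcal E_n(\{r\})\ge\frac{LD\ln(n+1)}{120(n+1)}.$$

*Proof.* 1. The lower bound is Theorem 4.4, since $c\ge(L+1/\bar r)/31$. For the upper bound with $r>0$, apply Theorem 3.3 with $t=\min\{\bar r,r+1/(2\kappa L)\}$, for which $1/t\le2\kappa(L+1/\bar r)$. For $r=0$, run $\lfloor n/2\rfloor\ge n/3$ iterations of Algorithm 1 with $t=\min\{\bar r,1/(5L)\}$.

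2. If $\inf\mathcal R=0$, the steps in Theorem 3.1 can be chosen in $\mathcal R$. Otherwise Theorem 4.4 applies to $[\inf\mathcal R,\infty)$, with $\alpha<1$.

3. For the first claim, use $t=1/(5L)$ and $r_k=t/(2\sqrt n)$ for $k\le n$ in Algorithm 1. For the second, use Theorem 4.4 with $\bar r=r$. If $rL\le1$, then $1-\alpha\ge rL/2$, so $(n+1)^{1-\alpha}\ge\frac{rL}2\ln(n+1)$, while $c\ge1/r$. If $rL>1$, then $(n+1)^{1-\alpha}\ge\sqrt{n+1}\ge\ln(n+1)$, while $c\ge L/30$. ∎

For the split problem, a lower bound on the steps has a stronger effect.

**Example 4.6.** Let $r>0$, let $e_1,e_2\in\mathbb H$ be orthonormal, and write $x^{(i)}=\langle x,e_i\rangle$. Take $M=1$, $T_1=Id$ and

$$Q_0=\{x:x^{(1)}\le0\},\qquad Q_1=\{x:x^{(2)}\ge0,\ x^{(1)}+rLx^{(2)}\ge1\}.$$

Define

$$A_0=N_{Q_0},\qquad B_0=0,\qquad B_1x=L\big(x^{(2)}e_1-x^{(1)}e_2\big),\qquad A_1=N_{Q_1}-B_1.$$

Then $\Gamma=Q_0\cap Q_1$ contains $e_2/(rL)$ and lies in $\{x:x^{(2)}\ge1/(rL)\}$. For $x\perp e_2$, the two forward–backward maps are

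$$U^0_\rho x=x-(x^{(1)})_+e_1\quad(\rho>0),\qquad U^1_\rho x=x+(1-x^{(1)})_+e_1\quad(\rho\ge r).\tag{14}$$

To verify the second formula, put $\lambda=(1-x^{(1)})_+$ and $y=x+\lambda e_1\in Q_1$. If $\lambda>0$, both constraints of $Q_1$ are active at $y$. Hence

$$\Big(\frac1\rho Id-B_1\Big)(y-x)=\frac\lambda\rho(e_1+rLe_2)+\lambda L\Big(1-\frac r\rho\Big)e_2\in-N_{Q_1}(y),$$

which says that $y=U_\rho^1x$. There are two consequences.

*(a)* Let $\mathbb H=\mathbb R^2$. Every iteration that starts at $0$ and forms linear combinations of iterates and values of the maps (14) stays on the line $\mathbb Re_1$. This remains true if it also projects onto intersections of half-planes with normals on that line. Such an iteration cannot approach $\Gamma$. This applies to [2, Algorithm 1], with identity fixed point operators and any slack constant, whenever its output steps are at least $r$. Under condition (C4) of [2], cocoercivity therefore cannot be weakened to monotonicity and Lipschitz continuity.

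*(b)* Let $\mathbb H$ be infinite-dimensional, and consider any deterministic method with steps at least $r$ that stops after finitely many evaluations. Answer its queries by (14), and afterwards choose $e_2$ orthogonal to $e_1$, to all queries and to the output $y$. The answers are correct for this choice, and

$$\|y-U^0_\rho y\|+\|y-U^1_\rho y\|\ge1\qquad(\rho\ge r).$$

Thus no worst-case bound on these residuals tends to zero, although a solution always lies within distance $1/(rL)$ of the origin.

## 5. Conclusions

For monotone inclusions with a Lipschitz forward operator, we have determined the order of the best deterministic, dimension-free residual bound obtainable from forward–backward maps with steps in any prescribed interval. Pairing a long step with a sufficiently short one recovers the order $LD/n$ of methods that evaluate $B$ separately. A lower bound $r$ on the steps reduces the exponent by exactly $\frac2\pi\arctan(rL)$, however the steps vary above it. For split problems, such a bound rules out dimension-free rates, while Algorithm 2 converges strongly with vanishing short steps.

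Our lower bounds do not cover randomized methods. We also do not know whether the last iterate of Algorithm 1 attains the rate $1/n$.
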